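\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pa}{\mathcal{P}_\alpha}
\newcommand{\R}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\rr}{\hat{\mathbf{r}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\bdiag}{blockdiag}

\title{A short convergence proof for MINRES with the\\
absolute-value block $\alpha$-circulant preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Lin, Hon and Wu analyzed MINRES with an absolute-value block
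$\alpha$-circulant preconditioner for symmetrized block lower triangular
Toeplitz systems whose blocks are real symmetric, commute, and satisfy a diagonal
dominance condition. For sufficiently small $\alpha$, their theorem gives a
convergence rate independent of the system size. We give a short proof under the
same assumptions, using one binomial series and one congruence. In the norm that
MINRES minimizes, it yields their bound at every step, on a range of $\alpha$
that contains theirs. The original statement is written in the Euclidean norm of
the preconditioned residual. We show separately that, on their range of $\alpha$,
this version holds at every step $k\ge2$ and can fail at $k=1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We are concerned with the block lower triangular Toeplitz (BLTT) system
\begin{equation}\label{eq:bltt}
\A\mathbf{u}=\mathbf{f},\qquad
\A=\begin{bmatrix}
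A_{(0)}&&&\\
A_{(1)}&A_{(0)}&&\\
\vdots&\ddots&\ddots&\\
A_{(N-1)}&\cdots&A_{(1)}&A_{(0)}
\end{bmatrix},
\end{equation}
where $\mathbf{f}$ is real and the blocks $A_{(k)}\in\mathbb{R}^{M\times M}$ are
symmetric. Such systems appear when all time levels of a discretized evolutionary
equation are computed together.

Eigenvalues do not in general determine the convergence of Krylov methods for a
nonsymmetric matrix. Pestana and Wathen \cite{PW} avoided this difficulty for
Toeplitz matrices by reversing the order of the equations, which makes the system
symmetric and allows the use of MINRES \cite{PS}. McDonald, Pestana and Wathen
\cite{MPW} carried the idea over to block systems. Lin and Hon \cite{LH}
introduced the absolute-value block $\alpha$-circulant (ABAC) preconditioner for
wave equations. Li, Lin, Hon and Wu \cite{LLHW} then treated the dense system
\eqref{eq:bltt}, and obtained a size-independent rate for small $\alpha$ when the
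blocks commute and $A_{(0)}$ is dominant (Assumption~\ref{ass} below). A GMRES
theory for the unsymmetrized system has since been given in \cite{LLH}.

The analyses in \cite{LH,LLHW} split the preconditioned matrix into an orthogonal
part and a small error. In \cite{LLHW}, a Fourier diagonalization is used to show
that the square root of the $\alpha$-circulant matrix is real and block Toeplitz.
The error is then controlled through Gershgorin's theorem, Schmitt's perturbation
bound for square roots \cite{Sch}, and a lower bound for the least eigenvalue of a
perturbed Gram matrix. The last step requires an extra restriction $\alpha\le\nu$.

Our proof needs none of these steps. We write the square root as a power series
in a weighted shift, and read off its structure and its distance from $\A^{1/2}$.
We then express the preconditioned matrix as a congruence of the reversal matrix
by a matrix close to the identity. Under Assumption~\ref{ass}, this proves the
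bound of \cite{LLHW} in the norm minimized by MINRES, without the restriction
$\alpha\le\nu$ (Theorem~\ref{thm:main}). The proof is contained in
Section~\ref{sec:conv}.

The choice of norm deserves a comment. The theorem in \cite{LLHW} rests on the
classical two-interval bound for MINRES. That bound holds in a norm defined by the
preconditioner \cite{ESW,Wa}, but it is quoted in \cite{LLHW} with the Euclidean
norm of the preconditioned residual. The argument there thus establishes the
version proved in Section~\ref{sec:conv}. We also settle the literal Euclidean
version: it is false at $k=1$ (Example~\ref{ex}) and true, with the original
constants, for all $k\ge2$ (Theorem~\ref{thm:euclid}).

Several ingredients are known. The factorization
$\Y\A=(\A^{1/2})^{\T}\Y\A^{1/2}$, with $\Y$ the reversal matrix, is used in
\cite[Proposition~2]{LH} to identify an ideal preconditioner. Bounding
eigenvalues under a congruence is the idea of Ostrowski's theorem \cite{HJ}. The
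binomial series for a matrix square root is classical \cite{Hi}; see \cite{CKM}
for square roots of Toeplitz symbols with summable coefficients. The approximation
of triangular Toeplitz matrices by $\alpha$-circulants goes back to Bini
\cite{Bi}, and expansions in powers of $\alpha$ are used for the matrix
exponential in \cite{BDLM}.

Section~\ref{sec:sym} states the assumptions, and Section~\ref{sec:pre} recalls
the preconditioner and the constants of \cite{LLHW}. Section~\ref{sec:conv}
proves the convergence theorem. Section~\ref{sec:euclid} deals with the Euclidean
norm, and Section~\ref{sec:concl} concludes.

\section{Symmetrization of the BLTT system}\label{sec:sym}

Let $Y_N$ be the $N\times N$ anti-identity matrix and let $\Y=Y_N\otimes\I_M$.
Then $\Y\A$ is symmetric, and \eqref{eq:bltt} is equivalent to
\begin{equation}\label{eq:sym}
\Y\A\mathbf{u}=\Y\mathbf{f}.
\end{equation}
The hypotheses of \cite{LLHW} are in force throughout. Here
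$|A_{(k)}|=(A_{(k)}^2)^{1/2}$.

\begin{assumption}\label{ass}
The real symmetric matrices $A_{(0)},\dots,A_{(N-1)}$ commute, and
\[
\lambda_{\min}\Bigl(A_{(0)}-\sum_{k=1}^{N-1}|A_{(k)}|\Bigr)\ge c_0>0
\]
for a constant $c_0$ that does not depend on $M$ or $N$.
\end{assumption}

We write
\[
a=\|A_{(0)}\|_2,\qquad \beta=a-c_0,\qquad \gamma=\sqrt a-\sqrt{c_0},\qquad
\Bigl\|\sum_{j\ge0}f_jz^j\Bigr\|_1=\sum_{j\ge0}|f_j|.
\]
The blocks have a common real orthonormal eigenbasis. Let $\lambda_i^{(k)}$ be the
eigenvalue of $A_{(k)}$ on the $i$th basis vector, and put
$g_i(z)=\sum_{k=0}^{N-1}\lambda_i^{(k)}z^k$. Assumption~\ref{ass} gives
\begin{equation}\label{eq:g}
\|a-g_i\|_1=a-\lambda_i^{(0)}+\sum_{k=1}^{N-1}|\lambda_i^{(k)}|\le\beta<a,
\qquad 1\le i\le M.
\end{equation}

\section{The ABAC preconditioner}\label{sec:pre}

Define the weighted shift $Z_\alpha\in\mathbb{R}^{N\times N}$ by
$Z_\alpha e_p=e_{p+1}$ for $p<N$ and $Z_\alpha e_N=\alpha e_1$. The block
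$\alpha$-circulant approximation of $\A$ is
\[
\C_\alpha=\sum_{k=0}^{N-1}Z_\alpha^k\otimes A_{(k)},\qquad 0\le\alpha\le1,
\]
and $\C_0=\A$. Passing to the common eigenbasis and grouping the unknowns by $i$
is a real orthogonal change of coordinates, independent of $\alpha$. We work in
these coordinates from now on, so that
\begin{equation}\label{eq:basis}
\C_\alpha=\bdiag\bigl(g_i(Z_\alpha)\bigr)_{i=1}^M,\qquad
\Y=\bdiag(Y_N)_{i=1}^M .
\end{equation}

A matrix with no eigenvalue in $(-\infty,0]$ has exactly one square root with
spectrum in the open right half-plane, its principal square root
\cite[Theorem~1.29]{Hi}. Let $\R_\alpha=\C_\alpha^{1/2}$ be this root.
Lemma~\ref{lem:root} shows that it exists and is real. The ABAC preconditioner is
the positive definite matrix
\[
\Pa=\R_\alpha^{\T}\R_\alpha,\qquad 0<\alpha\le1 .
\]

Let $\mathbf{u}_k$ be the $k$th iterate of MINRES for \eqref{eq:sym}, with
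preconditioner $\Pa$ and any real initial guess $\mathbf{u}_0$. Put
\[
\rr_k=\Pa^{-1}\Y(\A\mathbf{u}_k-\mathbf{f}),\qquad
\|\mathbf{x}\|_{\Pa}=(\mathbf{x}^{\T}\Pa\mathbf{x})^{1/2}=\|\R_\alpha\mathbf{x}\|_2 .
\]
By definition, preconditioned MINRES minimizes the $\Pa^{-1}$-norm of
$\Y(\A\mathbf{u}_k-\mathbf{f})$ over the $k$th Krylov space \cite{ESW}. In other
words, $\rr_k$ attains the minimum in
\begin{equation}\label{eq:minres}
\|\rr_k\|_{\Pa}=\min_{\deg p\le k,\ p(0)=1}\|p(\Pa^{-1}\Y\A)\rr_0\|_{\Pa}.
\end{equation}

Let $\sigma$ be the smallest singular value of $\R_0=\A^{1/2}$. For
$\delta\in(0,1)$, the constants of \cite{LLHW} are
\begin{equation}\label{eq:const}
\mu=\frac{2\beta}{\sigma^2},\qquad
\nu=\min\Bigl\{1,\ \frac{2c_0\sigma^2}{4\sqrt{c_0}\,\beta\|\R_0\|_2+\beta^2}\Bigr\},
\qquad
\zeta=\min\Bigl\{\frac{\delta^2}{\mu},\ \nu\Bigr\},
\end{equation}
where a zero denominator gives $+\infty$. The main theorem there bounds the size
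of $\rr_k$ by $2\delta^{k-1}$ times that of $\rr_0$, for $0<\alpha\le\zeta$ and
$k\ge1$.

\section{Convergence analysis of the preconditioned MINRES method}\label{sec:conv}

\subsection{Properties of $\C_\alpha^{1/2}$}

\begin{lemma}\label{lem:root}
For $0\le\alpha\le1$, the principal square root $\R_\alpha$ exists, and
\begin{itemize}
\item[(a)] $\R_\alpha$ is real and $\Y\R_\alpha=\R_\alpha^{\T}\Y$;
\item[(b)] $\|\R_\alpha-\sqrt a\,\I\|_2\le\gamma$;
\item[(c)] $\|\R_\alpha-\R_0\|_2\le\alpha\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
If $p+j=nN+p'$ with $1\le p,p'\le N$, then $Z_\alpha^je_p=\alpha^ne_{p'}$. So
$Z_\alpha^j$ is a permutation matrix whose ones have been replaced by weights
$\alpha^n$, $n\ge0$. Setting $\alpha=0$ deletes exactly the weights with $n\ge1$.
Hence
\begin{equation}\label{eq:shift}
\|Z_\alpha^j\|_2\le1,\qquad \|Z_\alpha^j-Z_0^j\|_2\le\alpha,\qquad j\ge0.
\end{equation}

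For $|x|<a$, the binomial series reads $\sqrt{a-x}=\sqrt a-\sum_{n\ge1}b_nx^n$
with all $b_n>0$. Put $h_i=\sum_{n\ge1}b_n(a-g_i)^n$. The norm $\|\cdot\|_1$ is
submultiplicative, so by \eqref{eq:g} this is a real power series with
\[
\|h_i\|_1\le\sum_{n\ge1}b_n\beta^n=\sqrt a-\sqrt{a-\beta}=\gamma,
\qquad (\sqrt a-h_i)^2=g_i .
\]
By \eqref{eq:shift} we may substitute $Z_\alpha$ for $z$. The real matrix
\begin{equation}\label{eq:series}
\sqrt a\,\I-\bdiag\bigl(h_i(Z_\alpha)\bigr)_{i=1}^M
\end{equation}
therefore squares to $\C_\alpha$ and lies within distance $\gamma<\sqrt a$ of
$\sqrt a\,\I$. Its spectrum is thus in the open right half-plane, so it equals
$\R_\alpha$, and (b) holds. Part (a) follows from $Y_NZ_\alpha=Z_\alpha^{\T}Y_N$,
and (c) from the second bound in \eqref{eq:shift}.
\end{proof}

\subsection{Convergence analysis}

The first lemma is the classical Chebyshev estimate for two symmetric intervals
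\cite{ESW}. We include its proof.

\begin{lemma}\label{lem:cheb}
Let $0<s\le t$ and $\rho=(t-s)/(t+s)$. For every integer $q\ge1$ there is a real
polynomial $p$ of degree at most $2q$ with $p(0)=1$ and $|p(x)|\le2\rho^q$ for all
real $x$ with $s\le|x|\le t$.
\end{lemma}

\begin{proof}
If $s=t$, take $1-x^2/s^2$. Otherwise, with $T_q$ the Chebyshev polynomial, take
\[
p(x)=T_q\Bigl(\frac{t^2+s^2-2x^2}{t^2-s^2}\Bigr)\Big/\,
T_q\Bigl(\frac{t^2+s^2}{t^2-s^2}\Bigr).
\]
The numerator has modulus at most $1$ for $s\le|x|\le t$. The denominator is
$T_q\bigl(\frac12(\rho+\rho^{-1})\bigr)=\frac12(\rho^q+\rho^{-q})\ge\frac12\rho^{-q}$.
\end{proof}

The second lemma locates the spectrum of the preconditioned matrix. Put
\[
\eta=\frac{\|\R_\alpha-\R_0\|_2}{\sigma},\qquad
\B_\alpha=\R_\alpha(\Pa^{-1}\Y\A)\R_\alpha^{-1}=\R_\alpha^{-\T}\Y\A\R_\alpha^{-1}.
\]

\begin{lemma}\label{lem:spec}
The matrix $\B_\alpha$ is symmetric. If $\eta<1$, its eigenvalues satisfy
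$(1+\eta)^{-2}\le|\lambda|\le(1-\eta)^{-2}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:root}(a) gives $\Y\A=\Y\R_0^2=\R_0^{\T}\Y\R_0$. Therefore
\[
\B_\alpha=\V^{-\T}\Y\V^{-1},\qquad
\V=\R_\alpha\R_0^{-1}=\I+(\R_\alpha-\R_0)\R_0^{-1}.
\]
The singular values of $\V$ lie in $[1-\eta,1+\eta]$ and $\Y$ is orthogonal. So
the singular values of the symmetric matrix $\B_\alpha$ lie in
$[(1+\eta)^{-2},(1-\eta)^{-2}]$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for every $\alpha\in(0,1]$, every real initial guess
and every $k\ge1$,
\begin{equation}\label{eq:rate}
\|\rr_k\|_{\Pa}\le2(2\eta)^{\lfloor k/2\rfloor}\|\rr_0\|_{\Pa},
\qquad\text{and}\qquad
2\eta\le\frac{2\alpha\gamma}{\sigma}\le\alpha\mu .
\end{equation}
Consequently, if $\delta\in(0,1)$ and
$0<\alpha\le\min\{1,\delta^2\sigma/(2\gamma)\}$, and in particular if
$0<\alpha\le\zeta$, then
\[
\|\rr_k\|_{\Pa}\le2\delta^{k-1}\|\rr_0\|_{\Pa},\qquad k\ge1 .
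\]
\end{theorem}

\begin{proof}
By \eqref{eq:minres}, every polynomial $p$ with $\deg p\le k$ and $p(0)=1$
satisfies
\[
\|\rr_k\|_{\Pa}\le\|p(\B_\alpha)\R_\alpha\rr_0\|_2
\le\|p(\B_\alpha)\|_2\,\|\rr_0\|_{\Pa}.
\]
If $k=1$ or $\eta\ge1$, take $p=1$. Otherwise apply Lemmas~\ref{lem:cheb}
and~\ref{lem:spec} with $q=\lfloor k/2\rfloor$, $s=(1+\eta)^{-2}$ and
$t=(1-\eta)^{-2}$, for which $\rho=2\eta/(1+\eta^2)\le2\eta$. This proves the
first part of \eqref{eq:rate}.

The eigenvalues of $\R_0^2=\A$ are those of $A_{(0)}$, so $\sigma\le\sqrt a$.
With Lemma~\ref{lem:root}(c) this gives
\[
2\eta\le\frac{2\alpha\gamma}{\sigma}
\le\frac{2\alpha\gamma(\sqrt a+\sqrt{c_0})}{\sigma^2}=\alpha\mu .
\]
For the stated values of $\alpha$ we have $2\eta\le\delta^2$, and
$2\lfloor k/2\rfloor\ge k-1$ completes the proof.
\end{proof}

\begin{remark}
Lemma~\ref{lem:root}(b) gives $\sigma\ge\sqrt{c_0}$. Hence
$0<\alpha\le\frac12\delta^2\sqrt{c_0/a}$ is always sufficient in
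Theorem~\ref{thm:main}, and this condition involves no matrix square root. As in
\cite{LLHW}, the rate $\delta$ is independent of $M$ and $N$, while the admissible
range of $\alpha$ may shrink as the grid is refined.
\end{remark}

\section{The Euclidean norm of the preconditioned residual}\label{sec:euclid}

Theorem~\ref{thm:main} does not depend on this section. Here we examine the
inequality as it is printed in \cite{LLHW}, namely
\begin{equation}\label{eq:literal}
\|\rr_k\|_2\le2\delta^{k-1}\|\rr_0\|_2\qquad\text{for }0<\alpha\le\zeta .
\end{equation}

\subsection{The first iteration}

\begin{example}\label{ex}
Inequality \eqref{eq:literal} can fail for $k=1$. Let $M=N=2$ and
$0<\varepsilon<1$, and take $A_{(0)}=\diag(1,\varepsilon^{-4})$ and
$A_{(1)}=\diag(-\frac23,0)$. Assumption~\ref{ass} holds with $c_0=\frac13$. In the
coordinates \eqref{eq:basis}, choose $\mathbf{u}_0=0$ and $\mathbf{f}$ so that
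$\rr_0=(4,-3,\varepsilon,\varepsilon)^{\T}$. By \eqref{eq:minres},
\[
\rr_1=\rr_0-\tau\,\R_\alpha^{-1}\B_\alpha\mathbf{w},\qquad
\mathbf{w}=\R_\alpha\rr_0,\qquad
\tau=\frac{\mathbf{w}^{\T}\B_\alpha\mathbf{w}}{\|\B_\alpha\mathbf{w}\|_2^2}.
\]
These expressions are continuous at $\alpha=0$ by Lemma~\ref{lem:root}(c). There
$\B_0=\Y$, and
\[
\R_0=\bdiag\Bigl(\begin{bmatrix}1&0\\-\frac13&1\end{bmatrix},\,
\varepsilon^{-2}\I_2\Bigr),\qquad
\mathbf{w}=\bigl(4,-\tfrac{13}3,\varepsilon^{-1},\varepsilon^{-1}\bigr)^{\T},
\]
\[
\R_0^{-1}\Y\mathbf{w}
=\bigl(-\tfrac{13}3,\tfrac{23}9,\varepsilon,\varepsilon\bigr)^{\T},\qquad
\tau=\frac{2\varepsilon^{-2}-104/3}{2\varepsilon^{-2}+313/9}.
\]
As $\varepsilon\to0$, we get $\tau\to1$ and
$\rr_1\to(\frac{25}3,-\frac{50}9,0,0)^{\T}$, so that
$\|\rr_1\|_2^2/\|\rr_0\|_2^2\to325/81>4$. Fix a small $\varepsilon$ for which this
ratio exceeds $4$. Then $\|\rr_1\|_2>2\|\rr_0\|_2$ for all sufficiently small
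$\alpha>0$, and these include values in $(0,\zeta]$.
\end{example}

\subsection{Later iterations}

Changing the norm costs a factor
$\kappa=\|\R_\alpha\|_2\|\R_\alpha^{-1}\|_2$. From the second step on, the gap
between $2\eta$ and $\alpha\mu$ absorbs this factor.

\begin{theorem}\label{thm:euclid}
Under Assumption~\ref{ass}, let $\delta\in(0,1)$ and $0<\alpha\le\zeta$. Then
\eqref{eq:literal} holds for every real initial guess and every $k\ge2$.
\end{theorem}

\begin{proof}
It suffices to show that $2\eta\kappa\le\alpha\mu$. Indeed, with
$q=\lfloor k/2\rfloor\ge1$, \eqref{eq:rate} then gives
\[
\|\rr_k\|_2\le2\kappa(2\eta)^q\|\rr_0\|_2\le2(\alpha\mu)^q\|\rr_0\|_2
\le2\delta^{k-1}\|\rr_0\|_2 .
\]
If $\beta=0$, then $\eta=0$ and there is nothing to show, so let $\beta>0$. Put
$\ell=\sqrt{c_0}$, $L=\sqrt{2a-c_0}$, $m=(L+\ell)/2$ and $\varrho=(L-\ell)/2$.
Then $a=m^2+\varrho^2$ and $\beta=2m\varrho$.

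Formula \eqref{eq:series} defines $\R_\omega$ for complex $|\omega|\le1$. This
function is continuous on the closed disc and holomorphic inside. Let $\R'$ be its
derivative at $0$. For $|\omega|=1$, the matrix $Z_\omega$ is unitary, so
$\R_\omega$ is normal. Each of its eigenvalues $w=x+\mathbf{i}y$ satisfies
$|w-\sqrt a|\le\gamma$, hence $x>0$, and also $|w^2-a|\le\beta$ by \eqref{eq:g}.
The identity
\[
|w^2-a|^2-\beta^2=(|w|^2+m^2-\varrho^2)^2-4m^2x^2+4\varrho^2y^2
\]
now gives $|w|^2+m^2-\varrho^2\le2mx$, that is, $|w-m|\le\varrho$. Thus
$\|\R_\omega-m\I\|_2\le\varrho$ on the unit circle. The maximum principle and
Cauchy's estimate yield
\[
\|\R_\alpha\|_2\le L,\qquad \|\R'\|_2\le\varrho .
\]

Next form $\R_\alpha-\R_0-\alpha(1-\alpha)\R'$ term by term in \eqref{eq:series}.
A weight $\alpha^n$ of $Z_\alpha^j$ becomes $0$ if $n=0$, becomes $\alpha^2$ if
$n=1$, and is unchanged if $n\ge2$. So this matrix has norm at most
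$\alpha^2\gamma$. Since $\gamma-\varrho=\sqrt a-m\le\varrho^2/(2m)$, we obtain
\[
\sigma\eta=\|\R_\alpha-\R_0\|_2\le\alpha(1-\alpha)\varrho+\alpha^2\gamma
\le\alpha\varrho\Bigl(1+\frac{\alpha\varrho}{2m}\Bigr).
\]

Finally, $\alpha\le\nu$ and $\|\R_0\|_2\ge\sigma$ imply
$\alpha\beta/\sigma\le\ell/2$. As $\sigma\le\sqrt a\le2m$, also
$\alpha\varrho\le\ell/2$. Using $L+\ell/2\le2m$, we find
\[
\sigma\eta\Bigl(L+\frac{\alpha\beta}{\sigma}\Bigr)
\le\alpha\varrho\Bigl(1+\frac{\ell}{4m}\Bigr)\Bigl(L+\frac\ell2\Bigr)
\le\alpha\varrho(L+\ell)=\alpha\beta .
\]
Equivalently, $\sigma\eta L\le\alpha\beta(1-\eta)$. Here $\eta<1$ by
\eqref{eq:rate}, and the smallest singular value of $\R_\alpha$ is at least
$\sigma(1-\eta)$. Therefore
\[
2\eta\kappa\le\frac{2\eta L}{\sigma(1-\eta)}\le\frac{2\alpha\beta}{\sigma^2}
=\alpha\mu .\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass}, the convergence theorem for the ABAC preconditioner
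follows from the estimate
$\|\C_\alpha^{1/2}-\A^{1/2}\|_2\le\alpha(\sqrt a-\sqrt{c_0})$ and a congruence with
$\Y$. In the norm minimized by MINRES, the bound of \cite{LLHW} holds at every step
and the threshold $\nu$ is unnecessary. In the Euclidean norm of the preconditioned
residual, it holds for $0<\alpha\le\zeta$ at all steps $k\ge2$, and the first step
must be excluded. The algorithm is unchanged, and we refer to \cite{LLHW} for its
implementation and for numerical experiments.

\end{document}
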